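# Linear-Sized Spectral Sparsification by One Pass of Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Allen-Zhu, Liao and Orecchia [ALO15] that linear-sized spectral sparsifiers can be constructed in almost-quadratic time. The proof yields $O(n/\varepsilon^2)$ edges in time $\widetilde O(mn/\varepsilon^2)$, which is stronger than their bound.

The algorithm visits each edge once and flips a biased coin to decide whether to keep it. It combines the online barrier method of Cohen, Musco and Pachocki [CMP16] with the potential function of Lee and Sun [LS17]. A single lemma about a random rank-1 update gives the approximation guarantee, bounds the number of edges, and shows that the linear systems defining the coins have logarithmic condition number.

# 1 Introduction

Sparsification replaces a graph by one with few edges and nearly the same Laplacian quadratic form. Following Spielman and Teng [ST11], we call a reweighted subgraph $G'$ of $G$ a *$(1+\varepsilon)$-spectral sparsifier* if the two Laplacians satisfy

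$$L_G \preceq L_{G'} \preceq (1+\varepsilon)L_G .$$

Independent sampling gives such a subgraph with $O(n\log n/\varepsilon^2)$ edges [SS11]. Batson, Spielman and Srivastava [BSS12] removed the logarithm with their barrier method, which takes time $O(mn^3/\varepsilon^2)$. Allen-Zhu, Liao and Orecchia [ALO15, Theorem 1] then obtained $O(\sqrt q\,n/\varepsilon^2)$ edges in time $\widetilde O(mn^{1+1/q}/\varepsilon^5)$, for every even $q\ge2$ and every $\varepsilon<1/(4\sqrt q)$. We give a simple proof of the following statement, which implies theirs for all $q$ at once.

**Theorem 1.** *Let $G$ be a weighted undirected graph with $n$ vertices and $m$ edges, and let $\varepsilon\in(0,1]$. A randomized algorithm running in time $\widetilde O(mn/\varepsilon^2)$ finds, with probability at least $1-n^{-\Omega(1)}$, a $(1+\varepsilon)$-spectral sparsifier of $G$ with $O(n/\varepsilon^2)$ edges.*

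The same argument recovers their result for general rank-1 matrices [ALO15, Theorem 2], whose stated running time is $\widetilde O(n^{3+1/q}/\varepsilon^5+mn/\varepsilon^4)$.

**Theorem 2.** *Let $\sum_{i=1}^m v_iv_i^T=I\in\mathbb R^{n\times n}$ and $\varepsilon\in(0,1]$. A randomized algorithm running in time $\widetilde O(n^3/\varepsilon^4+mn)$ finds, with probability at least $1-n^{-\Omega(1)}$, weights $s_i\ge0$, of which $O(n/\varepsilon^2)$ are nonzero, such that $I\preceq\sum_i s_iv_iv_i^T\preceq(1+\varepsilon)I$.*

### 1.1 Sampling Between Two Barriers

A barrier method keeps the sparsifier between an upper and a lower bound. Its state is a pair of positive definite *slack matrices*, and each decision requires solving a linear system in them. Following [ALO15], we make these systems easy by keeping each slack $X$ far from singular. The difficulty is to do this without keeping more edges.

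We keep a vector $v$ with probability proportional to $\|X^{-1}v\|^2$. Whether or not it is kept, $X^{-1}$ changes by a scalar multiple of the same rank-1 projection. Our probability makes the variance of this scalar a small fraction of its downward drift. As a result, $\operatorname{Tr}\exp(X^{-1})$ falls in expectation by $\Omega(\varepsilon^2)$ times the probability of keeping $v$. This potential starts at $O(n)$. Hence $O(n/\varepsilon^2)$ vectors are kept in expectation, and $\|X^{-1}\|=O(\log mn)$ throughout with high probability.

**Previous Work.** Two papers supply the main ingredients.

1. **The single pass** comes from the Online-BSS algorithm of Cohen, Musco and Pachocki [CMP16, Section 4], itself inspired by [LS15]. Their algorithm also moves the barriers along the current vector, never crosses them, and bounds the size in expectation. Its probabilities are proportional to $v^TX^{-1}v$. Its analysis is a first-moment bound on $X^{-1}$, which does not give a logarithmic condition number. Up to scaling, our pair of slack matrices also appears in an existence lemma of Vaughn [Vau26, Section 3.2].

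2. **The potential** $\operatorname{Tr}\exp(X^{-1})$ is due to Lee and Sun [LS17, Section 3.1]. So are the ideas of bounding each step by a multiple of $X^2$ and of applying the Golden–Thompson inequality to it. They choose their steps in batches by semidefinite programming.

Our contribution is the sampling rule that joins the two, together with Lemma 3.1, which charges each sampling probability to the drop in the potential.

**What Is Simplified.** Table 1 lists the known fast constructions. Those after [ALO15] are faster than ours for fixed $\varepsilon$, and we do not recover their running times. They gain speed by changing many weights at once, which requires further machinery. Our proof of Theorem 1 needs no regret bound, search for barrier positions, dimension reduction, batching, partial coloring or preliminary sparsifier. It imports only the three facts in Section 2.

| Paper | Edges | Time | Main tools besides a Laplacian solver |
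|---|---|---|---|
| [ALO15] | $O(\sqrt q\,n/\varepsilon^2)$ | $\widetilde O(mn^{1+1/q}/\varepsilon^5)$ | matrix regret bounds, barrier search, dimension reduction |
| [LS15] | $O(qn/\varepsilon^2)$ | $\widetilde O(qmn^{O(1/q)}/\varepsilon^{O(1)})$ | batched barrier steps, matrix Chernoff bound, dimension reduction |
| [LS17] | $O(n/\varepsilon^2)$ | $\widetilde O(m/\varepsilon^{O(1)})$ | barrier potential, one-sided oracle, packing SDP solver |
| [JRT24] | $O(n/\varepsilon^2)$ | $\widetilde O(m/\varepsilon^{3.5})$ | Gaussian measure bound, iterated partial coloring |
| [Vau26] | $O(n/\varepsilon^2)$ | $\widetilde O(m/\varepsilon^3)$ | barrier lemma, descent with estimated gradients, iterated partial coloring |
| **this paper** | $O(n/\varepsilon^2)$ | $\widetilde O(mn/\varepsilon^2)$ | barrier lemma, geometric series |

Table 1: Fast constructions of linear-sized spectral sparsifiers.

# 2 Preliminaries

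We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Laplacian of a graph with positive weights $w_e$ is $L_G=\sum_{e=\{i,j\}}w_e(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$. Running times count operations on real numbers, and $\widetilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\varepsilon$.

**Fact 2.1** (Sherman–Morrison). *If $X\succ0$ and $1+t\,v^TX^{-1}v>0$, then $X+tvv^T\succ0$ and*

$$(X+tvv^T)^{-1}=X^{-1}-\frac{t\,X^{-1}vv^TX^{-1}}{1+t\,v^TX^{-1}v}.$$

**Fact 2.2** (Golden–Thompson; see [Bha97, Section IX.3]). *For symmetric $A$ and $B$, we have $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$.*

The third fact is a nearly-linear-time Laplacian solver in factored form.

**Fact 2.3** (Kyng and Sachdeva [KS16]). *Given a connected weighted graph $G$, one can compute in time $\widetilde O(m)$ an ordering of the vertices and a lower triangular matrix $F$ with $\widetilde O(m)$ nonzero entries such that, with probability at least $1-n^{-\Omega(1)}$,*

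$$L_G\preceq FF^T\preceq 3L_G .$$

Their factorization $\mathcal L D\mathcal L^T$ lies between $\frac12L_G$ and $\frac32L_G$, and we take $F=\mathcal L(2D)^{1/2}$. Restarting overlong runs turns an expected running time into a worst-case one. Their algorithm does not use sparsifiers.

# 3 Warm-Up: One Barrier and One Step

Fix $\delta\in(0,1]$. For a matrix $X\succ0$ and a vector $v\neq0$, define the *potential* and the *score*

$$\Phi(X)=\operatorname{Tr}\exp(X^{-1}),\qquad \pi(X,v)=\min\Big\{1,\ \frac{20}{\delta^2}\|X^{-1}v\|^2\Big\}.$$

**Lemma 3.1.** *Suppose $0\prec X\preceq4I$ and $\pi(X,v)\le p\le1$. Let $s=1/p$ with probability $p$, and $s=0$ otherwise. For either fixed choice of sign, put*

$$t=1\pm\frac{s-1}{\delta},\qquad X'=X+tvv^T .$$

*Then $X'\succ0$ always, and*

$$\mathbb E\,\Phi(X')\le\Phi(X)-\frac{\delta^2}{40}\,\pi(X,v).$$

*Proof.* Set

$$r=\|X^{-1}v\|^2,\qquad b=v^TX^{-1}v,\qquad \rho=\frac{\delta^2}{20}\pi(X,v)=\min\Big\{r,\frac{\delta^2}{20}\Big\},\qquad z=\rho t .$$

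Since $X\preceq4I$, we have $X^{-1}\preceq4X^{-2}$, so $0<b\le4r$.

**The moments.** We have $\mathbb E\,t=1$ and $\mathbb E\,t^2=1+\frac{1-p}{p\delta^2}\le\frac1{p\delta^2}$. Also $t\ge-\frac1{p\delta}$, because $|s-1|\le1/p$. As $\rho\le p\delta^2/20$, it follows that

$$\mathbb E\,z=\rho,\qquad \mathbb E\,z^2\le\frac{\rho}{20},\qquad rt\ \ge\ z\ \ge-\frac1{20}. \tag{3.1}$$

Here $rt\ge z$ holds because either $\rho=r$, or else $\rho<r$ and $p=1$, in which case $t=1$.

**The inverse.** If $t<0$, then $bt\ge4rt\ge-1/5$. So $1+bt>0$ in all cases, and Fact 2.1 gives $X'\succ0$ and

$$X'^{-1}=X^{-1}-\eta\,uu^T,\qquad\text{where}\quad u=\frac{X^{-1}v}{\sqrt r},\quad \eta=\frac{rt}{1+bt}.$$

The unit vector $u$ is not random. The scalar $\eta$ satisfies

$$\eta\ \ge\ \frac{rt}{1+4rt}\ \ge\ \frac{z}{1+4z}\ >\ -1 .$$

After clearing the positive denominators, the first inequality reads $rt^2(4r-b)\ge0$. The other two follow from (3.1), since $x/(1+4x)$ is increasing for $x>-1/4$. Therefore

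$$e^{-\eta}\le\frac1{1+\eta}\le\frac{1+4z}{1+5z}=1-z+\frac{5z^2}{1+5z}\le1-z+10z^2 ,$$

and (3.1) gives $\mathbb E\,e^{-\eta}\le1-\rho/2$.

**The potential.** Since $\exp(-\eta uu^T)=I+(e^{-\eta}-1)uu^T$, Fact 2.2 gives

$$\Phi(X')\le\Phi(X)+(e^{-\eta}-1)\,u^T\exp(X^{-1})\,u .$$

Taking expectations and using $u^T\exp(X^{-1})u\ge1$, we get $\mathbb E\,\Phi(X')\le\Phi(X)-\rho/2$. □

# 4 Linear-Sized Sparsification

Let $v_1,\dots,v_m\in\mathbb R^n$ be nonzero vectors with $\sum_k v_kv_k^T\preceq I$. The algorithm applies the step of Lemma 3.1 with both signs, using the same coin.

> **Algorithm** `Filter`. Start with $X_0^+=X_0^-=I$. For $k=1,\dots,m$:
>
> 1. Let $\pi_k=\max\{\pi(X_{k-1}^+,v_k),\,\pi(X_{k-1}^-,v_k)\}$. Choose any $p_k$, determined by the past, with $\pi_k\le p_k\le\min\{1,2\pi_k\}$.
> 2. Set $s_k=1/p_k$ with probability $p_k$, and $s_k=0$ otherwise.
> 3. Set $X_k^\pm=X_{k-1}^\pm+\big(1\pm\frac{s_k-1}{\delta}\big)v_kv_k^T$.

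The freedom in step 1 will let us compute the scores approximately.

**Theorem 4.1.** *The algorithm* `Filter` *has the following properties.*

- *(a) In every run, $0\prec X_k^\pm\preceq4I$ for all $k$, and $\big\|\sum_k(s_k-1)v_kv_k^T\big\|\le2\delta$.*
- *(b) The expected number of nonzero $s_k$ is at most $480n/\delta^2$.*
- *(c) For every $\kappa\ge1$, with probability at least $1-6mne^{-\kappa}$, we have $X_k^\pm\succeq I/\kappa$ for all $k$.*

*Proof.* (a) We use induction on $k$. If the bounds hold at step $k-1$, then Lemma 3.1 gives $X_k^\pm\succ0$. Both matrices are then at most $4I$, because

$$X_k^++X_k^-=2I+2\sum_{j\le k}v_jv_j^T\preceq4I .$$

The norm bound follows from the two inequalities

$$0\prec X_m^\pm\preceq 2I\pm\frac1\delta\sum_k(s_k-1)v_kv_k^T .$$

(b) Let $\Psi_k=\Phi(X_k^+)+\Phi(X_k^-)$, so that $\Psi_0=2en<6n$. Conditioned on the past, Lemma 3.1 shows that step $k$ lowers this sum in expectation by at least $\delta^2\pi_k/40\ge\delta^2p_k/80$. Hence, for every $k$,

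$$\mathbb E\,\Psi_k+\frac{\delta^2}{80}\sum_{j\le k}\mathbb E\,p_j\le6n . \tag{4.1}$$

Now take $k=m$, and use $\Psi_m\ge0$ and $\Pr[s_j\neq0]=\mathbb E\,p_j$.

(c) If $X_k^+$ or $X_k^-$ has an eigenvalue below $1/\kappa$, then $\Psi_k>e^\kappa$. By (4.1) and Markov's inequality, this has probability at most $6ne^{-\kappa}$. Sum over $k=1,\dots,m$. □

# 5 Efficient Implementation for Graph Sparsification

Part (c) of Theorem 4.1 saves time in two ways. Each probability can be computed from a short geometric series, and most probabilities need not be computed at all.

**Theorem 5.1.** *Let $V\in\mathbb R^{n\times m}$ have nonzero columns $v_1,\dots,v_m$ and satisfy $VV^T\preceq I$. Suppose that multiplying a vector by $V$ or $V^T$ takes time at most $T$, where $T\ge m+n$. Then in time $\widetilde O(nT/\delta^2)$ one can find, with probability at least $1-1/n$, weights $s_k\ge0$, of which $O(n/\delta^2)$ are nonzero, such that*

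$$\Big\|\sum_k(s_k-1)v_kv_k^T\Big\|\le2\delta .$$

*Proof.* Put $\kappa=\ln(12mn^3)$, and call a matrix $X$ *good* if $I/\kappa\preceq X\preceq4I$. Each slack in `Filter` has the form $I+VDV^T$ with $D$ diagonal. We store only $D$, so updating a slack costs $O(1)$ and multiplying a vector by it costs $O(T)$.

**Computing a probability.** Let $d=\lceil8\kappa\rceil$. For $X=X_{k-1}^\pm$, we can compute in time $O(\kappa T)$ the vector

$$y^\pm=\frac14\sum_{j=0}^{d-1}\Big(I-\frac X4\Big)^jv_k=\Big(I-\Big(I-\frac X4\Big)^d\Big)X^{-1}v_k .$$

If $X$ is good, then $0\preceq(I-X/4)^d\preceq e^{-2}I$, and so $\frac12\|X^{-1}v_k\|^2\le\|y^\pm\|^2\le\|X^{-1}v_k\|^2$. Thus, when both slacks are good, a valid choice in step 1 is

$$p_k=\min\Big\{1,\ \frac{40}{\delta^2}\max\big\{\|y^+\|^2,\|y^-\|^2\big\}\Big\}. \tag{5.1}$$

**Skipping most probabilities.** When both slacks are good, we also have

$$p_k\le h_k:=\frac{40\kappa^2}{\delta^2}\|v_k\|^2 .$$

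We compute all the $h_k$ in advance in time $O(nT)$, obtaining the rows of $V$ from $n$ products with $V^T$. To flip coin $k$, draw $U_k$ uniformly from $(0,1]$.

- If $U_k>h_k$, set $s_k=0$ without computing $p_k$.
- Otherwise call $k$ a *candidate* and compute (5.1). Set $s_k=1/p_k$ if $U_k\le p_k$, and $s_k=0$ if not.

Since $\sum_k\|v_k\|^2=\operatorname{Tr}VV^T\le n$, the expected number of candidates is at most $40\kappa^2n/\delta^2$.

**Running time.** Abandon a run once it has more than $160\kappa^2n/\delta^2$ candidates or more than $1920n/\delta^2$ nonzero weights. Make $R=\lceil\log_2(2n)\rceil\le n$ independent runs, and return the first that is not abandoned. The total time is $O(R\kappa^3nT/\delta^2)$.

**Success probability.** Pair each run with an *ideal* run that uses the same $U_k$ and keeps $v_k$ exactly when $U_k\le p_k$. The ideal run takes $p_k$ from (5.1) when both of its slacks are good, and takes $p_k=\pi_k$ otherwise. It is therefore an instance of `Filter`. If all its slacks are good, the two runs make identical choices.

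By Theorem 4.1(a) and (c), an ideal run has a slack that is not good with probability at most $1/(2n^2)$. By Theorem 4.1(b) and Markov's inequality, it exceeds each of the two limits with probability at most $1/4$. So, except with probability $R/(2n^2)+2^{-R}\le1/n$, all runs agree with their ideal runs and at least one is not abandoned. Theorem 4.1(a) then gives the norm bound. □

It remains to choose coordinates in which the edges of a graph satisfy the hypotheses of Theorem 5.1.

*Proof of Theorem 1.* If $m\le n$, return $G$. Otherwise we may assume that $G$ is connected. Indeed, we can join its components by fewer than $n$ bridges and delete these from the output. The guarantee survives, because any vector can be shifted by a constant on each component so that the bridges contribute nothing to either quadratic form.

Compute $F$ as in Fact 2.3. Laplacian quadratic forms are unchanged by adding a constant vector, so it suffices to compare them on vectors whose last coordinate is zero. Let $a_e\in\mathbb R^{n-1}$ be the vector $\sqrt{w_e}(\mathbf e_i-\mathbf e_j)$ with its last coordinate removed, let $A$ be the matrix with columns $a_e$, and put $L=AA^T$. Then $L$ is the leading $(n-1)\times(n-1)$ block of $L_G$, and $L\succ0$ because $G$ is connected.

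Let $C$ be the corresponding block of $F$. Since $F$ is lower triangular, the leading block of $FF^T$ is $CC^T$. Hence

$$L\preceq CC^T\preceq3L .$$

In particular $C$ is invertible, and $V=C^{-1}A$ satisfies $VV^T\preceq I$. Forward and back substitution multiply a vector by $V$ or $V^T$ in time $T=\widetilde O(m)$.

Apply Theorem 5.1 with $\delta=\varepsilon/18$. In time $\widetilde O(mn/\varepsilon^2)$ we obtain weights $s_e\ge0$, of which $O(n/\varepsilon^2)$ are nonzero, such that

$$\pm\sum_e(s_e-1)a_ea_e^T\ \preceq\ 2\delta\,CC^T\ \preceq\ \frac\varepsilon3L .$$

Give edge $e$ the weight $s_ew_e/(1-\varepsilon/3)$. Since $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$, the resulting graph $G'$ satisfies $L_G\preceq L_{G'}\preceq(1+\varepsilon)L_G$. The failure probabilities of Fact 2.3 and Theorem 5.1 add up to $n^{-\Omega(1)}$. □

# Appendix

## A Efficient Implementation for Sums of Rank-1 Matrices

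For dense vectors, we first reduce their number by independent sampling, as in [SS11]. We use the following form of the matrix Chernoff bound.

**Fact A.1** ([Tro12, Theorem 1.1]). *Let $Y_1,\dots,Y_N$ be independent random $n\times n$ matrices with $0\preceq Y_j\preceq\beta I$ and $\sum_j\mathbb E\,Y_j=I$. Then, for $\delta\in(0,1)$,*

$$\Pr\Big[\Big\|\sum_jY_j-I\Big\|>\delta\Big]\le2n\,e^{-\delta^2/(3\beta)} .$$

*Proof of Theorem 2.* Let $\delta=\varepsilon/18$ and $N=\lceil6n\ln(2n)/\delta^2\rceil$. Draw independent vectors $u_1,\dots,u_N$, each equal to $\sqrt{n/N}\,v_i/\|v_i\|$ with probability $\|v_i\|^2/n$. This takes time $\widetilde O(mn+nN)$. By Fact A.1 with $\beta=n/N$, we have $\|\sum_ju_ju_j^T-I\|\le\delta$, except with probability $1/(2n)$.

On this event, Theorem 5.1 applies to the vectors $u_j/\sqrt2$ with $T=O(nN)$. In time $\widetilde O(n^3/\varepsilon^4)$, and with probability at least $1-1/n$, it returns weights $s_j\ge0$, of which $O(n/\varepsilon^2)$ are nonzero, such that

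$$\Big\|\sum_js_ju_ju_j^T-I\Big\|\le4\delta+\delta\le\frac\varepsilon3 .$$

Each $u_ju_j^T$ is a positive multiple of some $v_iv_i^T$. Collecting terms and dividing by $1-\varepsilon/3$ gives the required weights. □
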